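# Global Convergence without ESPRIT: Preconditioned Gradient Descent with Geometric Weights and Complex Locations for Spike Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for non-convex least squares in spike deconvolution usually rely on a spectral initialization such as ESPRIT. This paper removes the initialization by giving geometric weights to the equalized samples and letting the locations be complex. Assume that the spectrum of the point spread function has no zero on the sampled band, that the amplitude matrix has full row rank, and that the noise and truncation errors are below a threshold. Then a preconditioned gradient descent with a small barrier reaches the noise level from every initial guess. The iteration count and the inverse of the threshold are polynomial in the number of spikes, the decay length of the weights, and the condition number of the weighted signal. The sources may be correlated, and separation enters only through conditioning and truncation. The proof constructs one direction that lowers the noiseless loss for all amplitude matrices at once. We also show that with real locations, every weighting has spurious local minima for some pair of close, correlated sources. With complex locations, a flat spectrum and exactly uncorrelated sources, even the unweighted loss has none.

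## I. Introduction

In spike deconvolution, one observes a few point sources blurred by a point spread function (PSF) and estimates their locations and amplitudes. Least squares is the natural estimator, but its loss is non-convex. The usual remedy is to compute a first estimate algebraically and refine it by descent.

Gabet, Kalra, Ferreira Da Costa and Lee [1] analyze this strategy for a general PSF and multiple snapshots. At high signal-to-noise ratio, a variant of ESPRIT [2] lands in the basin of attraction of preconditioned gradient descent (PGD). The global part of their guarantee thus comes from ESPRIT. We ask whether descent can do this work itself, in polynomial time, for the same class of amplitudes.

### A. Contributions, Prior Art, and Organization of the Paper

We answer this question for a modified loss, with geometric weights and complex locations. The convergence results assume a non-vanishing PSF spectrum, full-rank amplitudes, and small noise and truncation errors.

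- Theorem 1 proves that PGD converges from every initialization with polynomial bounds. Theorem 2 removes the bias caused by the finite band.
- Corollary 1 treats two regimes with $N$ samples. For spikes 60 resolution cells apart, the iteration count is polynomial in $N$ and the amplitude condition number, with no spectral step. After whitening the snapshots, it is polynomial in $N$ at any separation.
- Proposition 1 shows that no weighting removes all spurious minima if the locations stay real. Theorem 3 shows that complex locations alone remove them for a flat spectrum and exactly uncorrelated sources.

The analyses of spike deconvolution in [1], [3], [4] are local. So is the recent basin of convexity of Kalra et al. [5], which also requires separation. Gradient-MUSIC [6] obtains a global guarantee by scanning a grid. Other global results use a large number of particles [7] or concern positive mixtures [8].

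The closest work is in system identification, since our loss is that of rational approximation in the Hardy space. For exact data of the correct degree, uniqueness of the critical point is known there. See Söderström and Stoica [9] and, for vector-valued data, Baratchart and Olivi [10]. Those results give no convergence rate and no explicit noise tolerance. Hardt, Ma and Recht [11] obtain polynomial rates under a sector condition on the denominators, which they relax by over-parameterizing.

The new ingredient here is Lemma 1. It yields a global polynomial lower bound on the gradient at the exact model order, with no sector condition. We borrow the polynomial parameterization from [12], a formula for principal angles from [13], and a Hankel norm bound of the type used in [14].

Section II presents the algorithm and its global convergence. Section III treats finitely many samples, Section IV examines the role of complex locations, and Section V concludes. The proofs are in the appendices.

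### B. Notation and Definitions

The letters $c,C$ denote positive absolute constants, whose values may change. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\sigma_r$ for the $r$-th singular value and $\operatorname{cond}$ for the condition number.

A sequence $(x_m)_{m\ge0}\in\ell^2$ is identified with $x(z)=\sum x_mz^m$ in the Hardy space $H^2$. Integrals over the unit circle use the normalized measure. We write $P_+$ for the projection of $L^2$ onto $H^2$, and $(Sx)_m=x_{m+1}$ for the backward shift. The Dirichlet inner product is
$$\langle f,h\rangle_D=\sum_{m\ge1}mf_m\overline{h_m},\qquad \|h\|_D^2=\frac1\pi\iint_{|z|<1}|h'|^2 .$$

Let $\mathcal Q$ be the set of polynomials $q(z)=\prod_{j=1}^r(1-w_jz)$ with *nodes* $|w_j|<1$, repetitions allowed. For $q\in\mathcal Q$, define
$$q^\#(z)=\prod_j(z-\bar w_j),\qquad B_q=q^\#/q,\qquad \mathcal K_q=\{p/q:\deg p<r\}.$$
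On the circle, $B_q=z^r\bar q/q$. For distinct nodes, $\mathcal K_q$ is spanned by the sequences $(w_j^m)_{m\ge0}$.

We use the following standard facts [15]. One has $\mathcal K_q=H^2\ominus B_qH^2$, so the projector $P_q$ onto $\mathcal K_q$ satisfies
$$(I-P_q)x=B_qP_+(\bar B_qx).$$
The map $x\mapsto P_+(\bar B_qx)$ commutes with $S$, and both maps leave every $\mathcal K_{q'}$ invariant.

### C. Problem Formulation

As in [1], we observe $L$ snapshots of $N=2n+1$ consecutive Fourier samples,
$$Y=GV_{\tau^\star}A^\star+Z,\qquad (V_\tau)_{m,j}=e^{-2\pi im\tau_j/T},\quad 0\le m<N. \tag{1}$$
Starting the index at zero only changes the phases of the rows of $A^\star$. The diagonal matrix $G$ holds the samples of the PSF spectrum and is invertible. The $r$ locations are distinct modulo $T$, the matrix $A^\star\in\mathbb C^{r\times L}$ has rank $r$, and $Z$ is arbitrary. The number $r$ is known.

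Fix $\rho\in(0,1)$ and let
$$W=\alpha\operatorname{diag}(1,\rho,\dots,\rho^{N-1})\,G^{-1},$$
with $\alpha>0$ chosen so that $\|WY\|_F=1/2$. Put
$$w_j^\star=\rho e^{-2\pi i\tau_j^\star/T},\qquad K_\star=\big((w_j^\star)^m\big)_{m\ge0,\ j\le r},\qquad X^\star=\alpha K_\star A^\star .$$
Then $WY$ equals the first $N$ rows of $X^\star$ plus $WZ$. Let $q_\star$ have the nodes $w_j^\star$. Write $\mathcal K_\star$, $P_\star$ and $B_\star$ for its space, projector and Blaschke product.

Let $X$ be an estimate of $X^\star$, such as $WY$ padded with zero rows. Eliminating the amplitudes from the least squares problem gives the loss
$$\mathcal L(q)=\|(I-P_q)X\|_F^2,\qquad q\in\mathcal Q. \tag{2}$$
Real locations correspond to $|w_j|=\rho$. We let the nodes range over the whole disc, and read off $\hat\tau_j=-\frac T{2\pi}\arg w_j$ at the end.

### D. Problem conditioning and critical metrics

Let $\sigma\in(0,1]$ be a known lower bound on $\sigma_r(X^\star)$, and let
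$$\Lambda=r\,\frac{1+\rho}{1-\rho}.$$
The error of $q$ is measured by
$$d(q)=\|(I-P_q)P_\star\|_F=\Big(\sum_j\sin^2\theta_j\Big)^{1/2},$$
where the $\theta_j$ are the principal angles between $\mathcal K_q$ and $\mathcal K_\star$.

The minimal separation of $\tau^\star$ on the torus is $\Delta$, with $\Delta=T$ if $r=1$. The matching distance $\operatorname{md}(\hat\tau;\tau^\star)$ is the largest location error on the torus under the best permutation.

## II. Global Convergence of Preconditioned Gradient Descent

We write perturbations of $q$ as $q(1+h)$, where $h$ belongs to
$$\mathcal T_q=z\mathcal K_q=\operatorname{span}\{z/q,\dots,z^r/q\}.$$
For a function $f$ on $\mathcal Q$, let $f'[h]$ be the derivative of $f(q(1+th))$ at $t=0$. The preconditioned gradient $\nabla f\in\mathcal T_q$ is defined by
$$f'[h]=\operatorname{Re}\langle\nabla f,h\rangle_D .$$
Thus the ordinary gradient in the coefficients of $q$ is multiplied by the inverse of an $r\times r$ Gram matrix.

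This is the Gauss–Newton preconditioner of [1] at normalized amplitudes. Indeed, at a fitted signal $\hat X$, eliminating the amplitude increments from the Gauss–Newton form leaves $\|(I-P_q)(h\hat X)\|_F^2$. This equals $\|h\|_D^2$ when the columns of $\hat X$ are an orthonormal basis of $\mathcal K_q$.

To keep the nodes away from the circle, we use the barrier
$$\mathcal R(q)=\|\log q\|_D^2=-\sum_{i,j}\log(1-w_i\bar w_j)\ge0 .$$
The algorithm descends on $\Psi=\mathcal Le^{\mu\mathcal R}$, which has the same zeros as $\mathcal L$.

> **Algorithm 1 (PGD).** Input: $X$ and $q_0\in\mathcal Q$. Set $\mu=\sigma^2/(16r\Lambda^2)$ and $\gamma=1/(200r)$. For $k=0,1,\dots$, compute
> $$\xi_k=\nabla\mathcal L(q_k)+\mu\,\mathcal L(q_k)\nabla\mathcal R(q_k),\qquad q_{k+1}=q_k\,(1-\gamma\xi_k).$$

For the inputs used in Section III, a step needs only inner products of rational functions of degree $O(N+r)$ and an $r\times r$ linear solve. It takes polynomially many arithmetic operations and no root finding.

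**Theorem 1 (Global convergence of PGD).** *There is an absolute constant $c_0>0$ with the following property. Suppose $\|X\|_F\le1$, $\|X^\star\|_F\le1$, and*
$$\|X-X^\star\|_F\le\varepsilon,\qquad 0<\varepsilon\le\varepsilon_0:=\frac{c_0\,\sigma^6}{r^6\Lambda^2}.$$
*For every $q_0\in\mathcal Q$, the iterates stay in $\mathcal Q$ and satisfy*
$$\mathcal L(q_k)^{1/2}\le5\varepsilon,\qquad d(q_k)\le6\varepsilon/\sigma$$
*for all*
$$k\ \ge\ C\,\frac{r^{10}\Lambda^4}{\sigma^8}\Big(\mu\mathcal R(q_0)+\log\frac2\sigma\Big)+C\,\frac r{\sigma^2}\log\frac1\varepsilon. \tag{3}$$
*If the initial nodes have modulus at most $\rho$, then $\mu\mathcal R(q_0)\le1$.*

The last sentence covers every real initial guess, including one that puts all spikes at the same point. If $X=X^\star$, then $\varepsilon$ is arbitrary and the iterates converge linearly to $q_\star$. Separation, dynamic range and correlation affect the bounds only through $\sigma$.

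The proof rests on an explicit descent direction. Let $\mathcal L_\star$ be the loss (2) with $X^\star$ in place of $X$. Given $q$, let $\zeta$ maximize $|q_\star/q|$ on the unit circle, and define on the circle
$$v(z)=\frac{|q_\star(z)/q(z)|^2}{|q_\star(\zeta)/q(\zeta)|^2}\in(0,1],\qquad \psi(z)=(1-v(z))\,\frac{\zeta+z}{\zeta-z}. \tag{4}$$

**Lemma 1 (A descent direction for all amplitudes).** *Let $h$ be the part of $\psi$ with strictly positive frequencies, and let $E=\|\psi\|_2^2$. Then $h\in\mathcal T_q$, and*
$$\mathcal L_\star'[h]=-2\,\big\|\big((I-P_q)X^\star\big)(\zeta)\big\|_2^2\ \le\ -\frac{\sigma^2d(q)^2}{2\Lambda}, \tag{5}$$
$$\mathcal R'[h]\le2r\Lambda-E/8, \tag{6}$$
$$\|h\|_D\le\sqrt r\,(\Lambda+Cr^2E). \tag{7}$$

The direction does not depend on $A^\star$. Along it, the loss falls at twice the intensity of the residual at the single point $\zeta$.

The ratio $|q_\star/q|$ can vary by a factor exponential in $r$. Normalizing at its maximum keeps that factor out of the estimates. The direction may still be long when $E$ is large, but then (6) shows that the barrier falls in proportion. The direction is used only in the analysis.

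## III. Recovery from Finitely Many Fourier Samples

Padding with zeros causes a truncation error, which is controlled by
$$\vartheta=\|S^n|_{\mathcal K_\star}\|.$$
The resulting bias is removed by filling the unobserved rows with the current fit.

> **Algorithm 2.** Start from any nodes of modulus at most $\rho$, and let $X^{(0)}$ be $WY$ padded with zeros. For $i=0,\dots,J$:
> 1. Run $k_\star$ steps of Algorithm 1 on $X^{(i)}$, starting from the current $q$.
> 2. Form $X^{(i+1)}$ from $P_qX^{(i)}$ by resetting its first $N$ rows to $WY$.

**Theorem 2.** *In model (1), suppose $\|WZ\|_F\le\varepsilon_0/2$ and $\vartheta^2\le\varepsilon_0/2$. Take*
$$k_\star\ge Cr^{10}\Lambda^4\sigma^{-8}\log(2/\sigma)+Cr\sigma^{-2}J .$$
*Then the output of Algorithm 2 satisfies*
$$d(q)\le\frac6\sigma\big(2\|WZ\|_F+2^{-J}\big),\qquad \operatorname{md}(\hat\tau;\tau^\star)\le\frac{16\,T\,r^{3/2}}{\rho}\operatorname{cond}(K_\star)\,d(q).$$

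A smaller $\rho$ reduces truncation but can worsen conditioning. The next statement gives two regimes in which both are controlled.

**Corollary 1.** *There are absolute constants $C_0$ and $C$ such that the following holds in model (1), for every $\delta\in(0,1)$ and every real initial guess, with $\sigma$ chosen as in the proof.*

*(i) Separated spikes. Suppose $\Delta\ge60T/N$. Let $\chi\ge N\operatorname{cond}(A^\star)$ and $\rho^N=\chi^{-C_0}$. If*
$$\nu:=\operatorname{cond}(G)\,\|Z\|_F/\|Y\|_F\le\chi^{-C},$$
*then $\chi^C\log^2(2/\delta)$ steps in total give $\operatorname{md}(\hat\tau;\tau^\star)\le T(\chi^C\nu+\delta)$.*

*(ii) Arbitrary separation. Suppose $N\ge2r+1$, and let $\rho^{\,n-r+1}=N^{-r-C_0}$. Suppose that*
$$\nu:=\|WZ\|/\sigma_r(WY)\le N^{-C}.$$
*Replace $WY$ by its $r$ leading left singular vectors, divided by $2\sqrt r$. Then $N^C\log^2(2/\delta)$ steps in total give $d(q)\le24\sqrt r\,\nu+\delta$.*

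Part (i) uses no subspace estimate and no grid, and allows $r$ to be proportional to $N$. In part (ii), the iteration count depends on neither the locations nor the amplitudes. The admissible noise does depend on them, through $\sigma_r(WY)$, which can be exponentially small in $r$.

## IV. The Role of Complex Locations

One might hope that a better weighting would make complex locations unnecessary. This already fails for two spikes and a fixed invertible amplitude matrix.

**Proposition 1.** *Let $N\ge3$, and let $U$ be any invertible $N\times N$ weighting matrix. Take $Z=0$,*
$$\tau^\star=(0,\Delta),\qquad A^\star=\begin{pmatrix}3&0\\-1&1/10\end{pmatrix}.$$
*For real $\tau$, let $\ell(\tau)=\min_A\|U(GV_\tau A-Y)\|_F^2$, extended by continuity to $\tau_1=\tau_2$. For all sufficiently small $\Delta>0$, the loss $\ell$ has a non-global local minimizer. Moreover, no continuous path along which $\ell$ is non-increasing joins $(-\Delta,-2\Delta)$ to a global minimizer.*

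In the other direction, complex locations can remove the minima caused by sidelobes without any weighting. For $w\in\mathbb C^r$, let $\ell(w)$ be the unweighted least squares residual of $Y$ on the vectors $G(w_j^m)_{0\le m<N}$, extended by continuity to repeated nodes.

**Theorem 3.** *Suppose that the diagonal entries of $G$ have equal modulus, that $N>r$, and that*
$$YY^{\mathsf H}=GV_{\tau^\star}\operatorname{diag}(p)V_{\tau^\star}^{\mathsf H}G^{\mathsf H}+\varsigma^2I,\qquad p_j>0,\quad \varsigma\ge0 .$$
*Then, up to permutation, the only local minimizer of $\ell$ on $\mathbb C^r$ is $(e^{-2\pi i\tau_j^\star/T})_{j\le r}$.*

The covariance hypothesis holds for noiseless data with orthogonal amplitude rows. After division by $L$, it also describes the limit of infinitely many snapshots of uncorrelated sources in white noise. Theorem 3 concerns this exact covariance only and asserts no convergence rate.

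## V. Conclusion

With geometric weights and complex locations, preconditioned descent recovers spikes with full-rank amplitudes from every initial guess, provided the noise and truncation errors are small. The bounds are polynomial in $r$, $\Lambda$ and $1/\sigma$.

The result has two costs. The exponents are large, and we do not claim that the method is faster than ESPRIT. The loss also equalizes the PSF, so the noise tolerance depends on its dynamic range, a dependence that [1] seeks to avoid. A quantitative, finite-sample form of Theorem 3 is left open.

## Appendix A. Proofs for Section II

Throughout, $B=B_q$, $\varphi=q_\star/q$ and $d=d(q)$. On the circle, $\mathsf D=-i\partial_t$ denotes the angular derivative, so that $\mathsf Dz^m=mz^m$.

### 1) Preliminary estimates

For $h\in\mathcal T_q$, the columns of the Hankel matrix $\Gamma=(h_{i+j+1})_{i,j\ge0}$ lie in $\mathcal K_q$. Hence $\operatorname{rank}\Gamma\le r$. Also $\|\Gamma\|_F=\|h\|_D$.

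The diagonal and first superdiagonal of $\Gamma$ together list the coefficients of $h$. Each has $\ell^1$ norm at most the nuclear norm of $\Gamma$. Moreover, $\|\Gamma\|\le\|f\|_\infty$ for any function $f$ whose positive-frequency part is $h$. Therefore
$$\|h\|_\infty\le2\sqrt r\,\|h\|_D,\qquad \|h\|_D\le\sqrt r\,\|f\|_\infty. \tag{8}$$

Let $s_m=\sum_jw_j^m$, so that $\log q=-\sum_{m\ge1}s_mz^m/m$. For $f$ analytic near the closed disc with $f(0)=0$,
$$\langle f,\log q\rangle_D=-\sum_mf_m\bar s_m=-\sum_jf(\bar w_j). \tag{9}$$

On the circle, $\mathsf DB_\star=|B_\star'|B_\star$, where
$$|B_\star'|=\sum_j\frac{1-|w_j^\star|^2}{|1-w_j^\star z|^2}=r+2\operatorname{Re}\sum_{m\ge1}s_m^\star z^m\le\Lambda .$$
Since $\int|B_\star'|^2\le r\Lambda$, Parseval's identity gives
$$\mathcal R(q_\star)\le\sum_{m\ge1}|s_m^\star|^2\le r\Lambda/2. \tag{10}$$
The same bound holds for any nodes of modulus at most $\rho$. This proves the last sentence of Theorem 1.

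### 2) Proof of Lemma 1

*The direction is admissible.* On the circle, $1-v$ is a polynomial of degree at most $2r$ divided by $qq^\#$, and it vanishes at $\zeta$. Thus $\psi=p/(qq^\#)$ with $\deg p\le2r$. Since $q$ and $q^\#$ are coprime,
$$\psi=a/q+b/q^\#,\qquad \deg a\le r,\quad \deg b<r.$$
The second term has only negative frequencies. So $h=a/q-a(0)\in\mathcal T_q$. As $\psi$ is purely imaginary, $\psi=h-\bar h+i\beta$ for a real constant $\beta$.

*The identity in (5).* Let $x\in\mathcal K_\star$ be a column of $X^\star$, and put $e=P_+(\bar Bx)\in\mathcal K_\star$. This column contributes $\|e\|_2^2$ to $\mathcal L_\star$.

Along $h$, the derivative of $\bar B$ is $(h-\bar h)\bar B$. The constant $i\beta$ contributes nothing, because $\langle\bar Bx,e\rangle$ is real. The derivative of $\|e\|_2^2$ is therefore
$$2\operatorname{Re}\langle\psi\bar Bx,e\rangle=-2\operatorname{Re}\langle x,\psi Be\rangle .$$

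For $\lambda<1$, let $H_\lambda(z)=(\zeta+\lambda z)/(\zeta-\lambda z)$. Then $(1-v)H_\lambda\to\psi$ boundedly as $\lambda\uparrow1$. From $B=B_\star\varphi/\bar\varphi$ we get
$$vB=B_\star\varphi^2/|\varphi(\zeta)|^2\in B_\star H^\infty .$$
Since $x\perp B_\star H^2$,
$$\langle x,(1-v)H_\lambda Be\rangle=\langle x,BH_\lambda e\rangle=\langle e,H_\lambda e\rangle .$$
The function $\operatorname{Re}H_\lambda$ is the Poisson kernel, so the real part tends to $|e(\zeta)|^2$. Summing over the columns proves the identity.

*The inequality in (5).* Define the functional $\phi(x)=(P_+(\bar Bx))(\zeta)$ on $\mathcal K_\star$. The identity gives $\mathcal L_\star'[h]\le-2\sigma^2\|\phi\|^2$. From $e(\zeta)-\zeta(Se)(\zeta)=e(0)$ we obtain $\phi(x-\zeta Sx)=\langle x,B\rangle$. Hence
$$\|P_\star B\|_2\le2\|\phi\|.$$

Let $u=\sum_{k\ge1}u_kz^k$ be the positive-frequency part of $B_\star\bar B$. Then $\|P_\star(z^mB)\|_2^2=\sum_{k>m}|u_k|^2$. The functions $z^mB$, $m\ge0$, form an orthonormal basis of $\mathcal K_q^\perp$. Consequently
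$$\|P_\star B\|_2=\|u\|_2,\qquad d^2=\|u\|_D^2 .$$
The function $\bar B_\star u=\bar B-\bar B_\star(B_\star\bar B-u)$ has no positive frequencies. So
$$0\ge\langle\mathsf D(\bar B_\star u),\bar B_\star u\rangle=\|u\|_D^2-\int|B_\star'|\,|u|^2 .$$
Thus $d^2\le\Lambda\|u\|_2^2\le4\Lambda\|\phi\|^2$, which proves (5).

*Proof of (6).* We have
$$\mathcal R'[h]=2\operatorname{Re}\langle h,\log q_\star\rangle_D-2\operatorname{Re}\langle h,\log\varphi\rangle_D .$$
By (9), (10) and $2\|h\|_2^2\le E$, the first term is at most $\sqrt{r\Lambda E}\le2r\Lambda+E/8$.

For the second term, write $z=\zeta e^{it}$, so that $\psi=i(1-v)\cot(t/2)$. Let $\Phi=v-1-\log v$. Then $\Phi\ge(1-v)^2/2$, and $\Phi=O(t^4)$ near $t=0$. Use $\langle h,\log\varphi\rangle_D=\int\psi\,\overline{\mathsf D\log\varphi}$ and integrate by parts:
$$-2\operatorname{Re}\langle h,\log\varphi\rangle_D=\int(1-v)\,\frac{\partial_tv}{v}\cot\frac t2=-\frac12\int\frac{\Phi}{\sin^2(t/2)}\le-\frac E4 .$$
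Adding the two bounds proves (6).

*Proof of (7).* Let $\Xi=\|\psi\|_\infty$. By (8), it suffices to show that $\Xi>\Lambda$ implies $\Xi\le Cr^2E$. Put $s=\tan(t/2)$ and
$$f(s)=|\varphi(\zeta)|^2(1+s^2)^r|q|^2,\qquad f_\star(s)=(1+s^2)^r|q_\star|^2 .$$
These are real polynomials of degree at most $2r$. They satisfy $v=f_\star/f$, $f\ge f_\star$ and $f(0)=f_\star(0)$. So $p=(f-f_\star)/s$ is a polynomial of degree less than $2r$, and
$$\frac1{|\psi|}=|s|+\frac{f_\star}{|p|}. \tag{11}$$

By (11), the maximum of $|\psi|$ is attained at some $s_0\in\mathcal I=[-1/\Xi,1/\Xi]$, and $|p(s_0)|\ge\Xi f_\star(s_0)$.

We have $|\partial_t\log|q_\star|^2|\le2r\rho/(1-\rho)\le\Lambda$, and hence $|(\log f_\star)'|\le3\Lambda$. So $f_\star$ varies by a factor of at most $e^6$ on $\mathcal I$.

Markov's inequality gives $\max_{\mathcal I}|p'|\le4r^2\Xi\max_{\mathcal I}|p|$. Thus $|p|\ge\frac12\max_{\mathcal I}|p|$ on a subinterval of length $1/(8r^2\Xi)$. There, (11) gives $|\psi|\ge\Xi/(1+2e^6)$. Since $dt\ge ds$ on $\mathcal I$, integration yields $E\ge c\,\Xi/r^2$. ∎

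### 3) One step of the algorithm

From here on, assume the hypotheses of Theorem 1. They imply $\sigma^2\le1/r$, so $\mu\le1/(16r^4)$.

**Lemma 2.** *Each iterate lies in $\mathcal Q$. If $\mathcal L(q_k)=0$, then $q_{k+1}=q_k$. Otherwise,*
$$\Psi(q_{k+1})\le\Psi(q_k)\exp\Big(-\frac{\|\xi_k\|_D^2}{400\,r\,\mathcal L(q_k)}\Big). \tag{12}$$
*Also, $\|\nabla\mathcal L-\nabla\mathcal L_\star\|_D\le16\sqrt r\,\varepsilon$ everywhere on $\mathcal Q$.*

*Proof.* Let $h\in\mathcal T_q$ with $\|h\|_\infty\le1/2$. Then $q^+=q(1+h)\in\mathcal Q$, and $\bar B_{q^+}=\bar B(1+h)/(1+\bar h)$. The last fraction differs from $1$ by at most $4|h|$, and from $1+h-\bar h$ by at most $4|h|^2$.

With $e(q)=P_+(\bar B_qX)$, it follows that
$$e(q^+)=e(q)+\mathcal Jh+\mathcal E,\qquad \mathcal Jh=P_+\big((h-\bar h)\bar BX\big),\qquad \|\mathcal E\|_F\le4\|h\|_\infty^2. \tag{13}$$
In particular, $\mathcal L'[h]=2\operatorname{Re}\langle e(q),\mathcal Jh\rangle$. This gives
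$$|\mathcal L'[h]|\le4\|h\|_\infty,\qquad |\mathcal L'[h]-\mathcal L_\star'[h]|\le8\varepsilon\|h\|_\infty,$$
and the last claim follows from (8). Expanding the square in (13) gives
$$\mathcal L(q^+)-\mathcal L(q)-\mathcal L'[h]\le24\|h\|_\infty^2\le96r\|h\|_D^2 .$$

For the barrier, use $|\log(1+h)-h|\le|h|^2$ and $\|\log(1+h)\|_D\le2\|h\|_D$. With (8) and (9), these give
$$|\mathcal R'[h]|\le2r\|h\|_\infty,\qquad \mathcal R(q^+)-\mathcal R(q)-\mathcal R'[h]\le12r^2\|h\|_D^2. \tag{14}$$

Hence $\|\xi_k\|_D\le9\sqrt r$, and the step $h=-\gamma\xi_k$ satisfies $\|h\|_\infty\le18r\gamma<1/2$. Finally, $y\le e^{y-1}$ and $\mathcal L\le1$ yield
$$\frac{\Psi(q_{k+1})}{\Psi(q_k)}\le\exp\frac{(-\gamma+100r\gamma^2)\|\xi_k\|_D^2}{\mathcal L(q_k)},$$
which is (12). ∎

### 4) A neighborhood of the ground truth

**Lemma 3.** *If $d\le1/(12\sqrt r)$, then $\|\varphi^{\pm1}-1\|_D\le2d$ and $\mu\mathcal R(q)\le1/8$.*

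*Proof.* For distinct nodes, let $C(w,w')=\big[(1-w_i\bar w_j')^{-1}\big]_{i,j}$. Cauchy's determinant formula gives
$$\prod_j\cos^2\theta_j=\frac{|\det C(w,w^\star)|^2}{\det C(w,w)\det C(w^\star,w^\star)}=\exp\Big(-\sum_{m\ge1}\frac{|s_m-s_m^\star|^2}m\Big).$$
The equality of the outer terms extends to repeated nodes by continuity. Therefore
$$\|\log\varphi\|_D^2=-\sum_j\log(1-\sin^2\theta_j)\le2d^2 .$$

For $h=\varphi^{\pm1}-1$, the chain rule and (8) give
$$\|h\|_D\le\|1+h\|_\infty\|\log\varphi\|_D\le(1+2\sqrt r\|h\|_D)\sqrt2\,d .$$
This implies $\|h\|_D\le2d$. By (10), $\mathcal R(q)\le2\mathcal R(q_\star)+4d^2\le2r\Lambda$, which proves the second claim. ∎

### 5) Proof of Theorem 1

Let $\delta_0=\sigma^2/(400r)$, and take $c_0$ small enough that $5\varepsilon_0\le\delta_0$. Write $\xi=\nabla\mathcal L+\mu\mathcal L\nabla\mathcal R$. We always have
$$\sigma d\le\mathcal L_\star^{1/2}\le d,\qquad |\mathcal L^{1/2}-\mathcal L_\star^{1/2}|\le\varepsilon. \tag{15}$$
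So Lemma 3 applies whenever $\mathcal L^{1/2}\le\delta_0$. When $\mathcal L^{1/2}\ge4\varepsilon$, (15) also gives
$$\mathcal L\le2d^2,\qquad d\le\frac{5\mathcal L^{1/2}}{4\sigma}. \tag{16}$$

*Far region: $\mathcal L^{1/2}>\delta_0$.* Take $h$ from Lemma 1. By (5) and (16),
$$\mathcal L_\star'[h]\le-\frac{\sigma^2\mathcal L}{4\Lambda}=-4r\Lambda\mu\mathcal L .$$
In particular $h\ne0$. By (6) and (7),
$$\mathcal L_\star'[h]+\mu\mathcal L\,\mathcal R'[h]\le-\mu\mathcal L\,(2r\Lambda+E/8)\le-c\,r^{-5/2}\mu\mathcal L\,\|h\|_D .$$
Lemma 2 then gives
$$\|\xi\|_D\ge c\,r^{-5/2}\mu\mathcal L-16\sqrt r\,\varepsilon .$$
For small $c_0$, the second term is at most half of the first. By (12), a step from this region lowers $\log\Psi$ by at least
$$c\,\frac{\mu^2\delta_0^2}{r^6}\ge c\,\frac{\sigma^8}{r^{10}\Lambda^4}. \tag{17}$$

*Near region: $4\varepsilon\le\mathcal L^{1/2}\le\delta_0$.* Take $h=\varphi-1\in\mathcal T_q$, so that $q(1+h)=q_\star$. Lemma 3, (8) and (16) give
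$$\|h\|_D\le\frac{5\mathcal L^{1/2}}{2\sigma},\qquad 4\|h\|_\infty^2\le\frac{100r\mathcal L}{\sigma^2}\le\frac{\mathcal L^{1/2}}4 .$$
Since $\|e(q_\star)\|_F\le\varepsilon$, equation (13) yields
$$\mathcal L'[h]=2\operatorname{Re}\langle e(q),\,e(q_\star)-e(q)-\mathcal E\rangle\le-\mathcal L .$$
By (14), $\mu|\mathcal R'[h]|\le1/2$. Hence $\|\xi\|_D\ge\sigma\mathcal L^{1/2}/5$, and a step lowers $\log\Psi$ by at least
$$\frac{\sigma^2}{10^4\,r}. \tag{18}$$

*Noise level: $\mathcal L^{1/2}<4\varepsilon$.* Lemma 3 gives $\Psi\le16e^{1/8}\varepsilon^2\le25\varepsilon^2$. The value of $\Psi$ never increases and $\mathcal L\le\Psi$. So all later iterates satisfy $\mathcal L^{1/2}\le5\varepsilon$.

It remains to count steps. Initially, $\log\Psi\le\mu\mathcal R(q_0)$. By (17) and (18), within the first term of (3) the iterates reach either the noise level or the set $\{\Psi\le\delta_0^2\}$. That set is invariant and disjoint from the far region. By (18), the second term of (3) then suffices to reach the noise level. The bound on $d$ follows from (15). ∎

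## Appendix B. Proofs for Section III

### 1) Proof of Theorem 2

Let $\eta=\|WZ\|_F$. The unobserved rows of $X^\star$ have norm $\|S^NX^\star\|_F\le\vartheta^2\|X^\star\|_F$. For small $c_0$, it follows that
$$\|X^\star\|_F\le\frac{1/2+\eta}{1-\vartheta^2}\le\frac34,\qquad \|X^{(0)}-X^\star\|_F\le\varepsilon_0 .$$

Define $\varepsilon_{i+1}=\eta+\varepsilon_i/2$. Then
$$2^{-i}\varepsilon_0\le\varepsilon_i\le\min\{\varepsilon_0,\ 2\eta+2^{-i}\}.$$
We show by induction that round $i$ starts with $\|X^{(i)}-X^\star\|_F\le\varepsilon_i$ and $\mu\mathcal R(q)\le1$.

Under these conditions $\|X^{(i)}\|_F\le1$, and $k_\star$ exceeds (3) for $\varepsilon=\varepsilon_i$. By Theorem 1, the round ends with
$$\|P_qX^{(i)}-X^\star\|_F\le6\varepsilon_i,\qquad d\le6\varepsilon_i/\sigma .$$
Lemma 3 gives $\mu\mathcal R(q)\le1$ for the next round.

Now let $x\in\mathcal K_q+\mathcal K_\star$. Then $P_+(\bar Bx)\in\mathcal K_\star$, so
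$$\|(I-P_q)S^nx\|_2=\|S^nP_+(\bar Bx)\|_2\le\vartheta\|x\|_2 .$$
Also $\|S^nP_q\|\le\vartheta+d$. Together these give $\|S^Nx\|_2\le(2\vartheta+d)\|x\|_2$. Apply this to the columns of $P_qX^{(i)}-X^\star$. For small $c_0$,
$$\|X^{(i+1)}-X^\star\|_F\le\eta+6(2\vartheta+d)\varepsilon_i\le\varepsilon_{i+1}.$$
This completes the induction and proves the bound on $d$.

For the locations, let $\beta=4\sqrt r\,d\le1/3$. By Lemma 3 and (8), $\|q/q_\star-1\|_\infty\le\beta$. Hence $q_\lambda=q_\star+\lambda(q-q_\star)$ lies in $\mathcal Q$ for $0\le\lambda\le1$. The maximum principle gives $|q_\lambda^\#/q_\star-B_\star|\le\beta$ in the disc. So every node $w$ of $q_\lambda$ satisfies $|B_\star(\bar w)|\le\beta$.

The number $|B_\star(\bar w)|$ is the distance from $\mathcal K_\star$ to the unit vector proportional to $(w^m)_{m\ge0}$. The projection $u$ of that vector onto $\mathcal K_\star$ therefore satisfies $\|u\|_2\ge1/2$ and $\|(S-w)u\|_2\le2\beta$. Expanding $u$ in the columns of $K_\star$ gives
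$$\min_j|w-w_j^\star|\le4\beta\operatorname{cond}(K_\star).$$
As $\lambda$ varies, the nodes move continuously inside a union of $r$ discs of this radius. They can thus be matched to the true nodes within $8r\beta\operatorname{cond}(K_\star)$. The angle between $w$ and $w_j^\star$ is at most $\pi|w-w_j^\star|/\rho$, which gives the stated bound. ∎

### 2) Proof of Corollary 1

In both cases $\rho\le e^{-1/N}$ and $r\le N$, so $\Lambda\le4N^2$.

*(i)* By the Montgomery–Vaughan inequality [16], any $M$ consecutive rows of the matrix $(e^{-2\pi im\tau_j^\star/T})_{m,j}$ have a Gram matrix with eigenvalues in $[M-T/\Delta,\ M+T/\Delta]$. Take $M=\lceil2T/\Delta\rceil\le N/20$, and split $K_\star$ into blocks of $M$ rows. This gives
$$\operatorname{cond}(K_\star)\le\sqrt3\,\rho^{-M}\le2\rho^{-N/20}.$$
Since $N\ge60$ and $\vartheta\le\rho^n\operatorname{cond}(K_\star)$, we have $\vartheta^2\le4\rho^{0.88N}$. Also $\eta\le\rho^{-N}\nu$.

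For $C$ large relative to $C_0$, we have $\eta\le1/4$ and hence $\|X^\star\|_F\ge1/4$. Since
$$\sigma_r(X^\star)\ge\frac{\|X^\star\|_F}{\sqrt r\,\operatorname{cond}(K_\star)\operatorname{cond}(A^\star)},$$
we may take $\sigma=\rho^{N/20}/(8\chi)$. Then $\varepsilon_0\ge c\rho^{0.3N}\chi^{-16}$.

Choosing first $C_0$ and then $C$ large enough gives both hypotheses of Theorem 2. Take $J=\lceil C\log(\chi/\delta)\rceil$.

*(ii)* The replacement multiplies $Y$, $A^\star$ and $Z$ on the right by one matrix of Frobenius norm at most $1/(2\sigma_r(WY))$. So model (1) is preserved, with $\eta\le\nu/2$ and $\sigma_r(X^\star)\ge1/(2\sqrt r)-\eta$. We may take $\sigma=1/(4\sqrt r)$, and then $\varepsilon_0\ge cN^{-13}$.

In a Schur basis, $S|_{\mathcal K_\star}$ is a diagonal matrix of norm $\rho$ plus a strictly triangular matrix of norm at most $2$. A product containing $r$ strictly triangular factors vanishes. Hence
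$$\vartheta\le\sum_{j<r}\binom nj2^j\rho^{n-j}\le N^{r-1}\rho^{\,n-r+1}\le N^{-C_0}.$$
Theorem 2 applies, with $J=\lceil C\log(N/\delta)\rceil$. ∎

## Appendix C. Proofs for Section IV

### 1) Proof of Proposition 1

Let $a(t)=UG\,(e^{-2\pi imt/T})_{0\le m<N}$. The vectors $a(0),a'(0),a''(0)$ are linearly independent. Let $\Pi_\tau$ project onto the orthogonal complement of $a(\tau_1)$ and the divided difference $a[\tau_1,\tau_2]$. Newton's interpolation formula gives
$$\Pi_\tau a(t)=(t-\tau_1)(t-\tau_2)\,\Pi_\tau a[\tau_1,\tau_2,t].$$

Set $\tau=-\Delta s$ with $s\in[0,9]^2$. As $\Delta\to0$, the function $\Delta^{-4}\ell(-\Delta s)$ converges uniformly to a positive multiple of
$$(3s_1s_2-b)^2+b^2/100,\qquad b=(1+s_1)(1+s_2).$$
This expression equals $0.36$ at $(1,2)$. It is at least $1$ on the boundary of the square, and at least $0.01$ throughout.

For small $\Delta$, the minimum of $\ell$ over the square is therefore interior and positive, whereas $\ell(\tau^\star)=0$. A non-increasing path from $s=(1,2)$ cannot reach the boundary. ∎

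### 2) Proof of Theorem 3

Since $G$ is a multiple of a unitary matrix, we may take $G=I$. Let $\zeta_j=e^{-2\pi i\tau_j^\star/T}$, and put
$$\omega(z)=\prod_j(z-w_j)=\sum_k\omega_kz^k,\qquad \omega_\star(z)=\prod_j(z-\zeta_j).$$
The fitted space is the kernel of the $(N-r)\times N$ matrix $M_\omega$ given by $(M_\omega x)_m=\sum_k\omega_kx_{m+k}$.

Let $b(z)=(z^m)_{0\le m<N-r}$, and define $\mathsf T(f)=\int f\,bb^{\mathsf H}$. The matrix $M_\omega$ maps $(z^m)_{0\le m<N}$ to $\omega(z)b(z)$. So $M_\omega M_\omega^{\mathsf H}=\mathsf T(|\omega|^2)$, and
$$\ell(w)=\varsigma^2(N-r)+\sum_jp_j\,|\omega(\zeta_j)|^2\;b(\zeta_j)^{\mathsf H}\,\mathsf T(|\omega|^2)^{-1}b(\zeta_j). \tag{19}$$
This depends only on $|\omega|^2$ on the circle, and is unchanged by scaling $\omega$.

Suppose $\omega\ne\omega_\star$, so that some $\omega(\zeta_j)$ is nonzero. For $t>0$, replace $|\omega|^2$ by
$$f_t=|\omega|^2+t|\omega_\star|^2 .$$
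The values at the points $\zeta_j$ do not change, while $\mathsf T$ increases by a positive definite matrix. Hence (19) strictly decreases.

By the Fejér–Riesz theorem, $f_t=|\omega^{(t)}|^2$ for a polynomial $\omega^{(t)}$ of degree at most $r$. Along some sequence $t\to0$, these polynomials converge to a polynomial with the same modulus as $\omega$ on the circle. Its $r$ roots on the Riemann sphere agree with those of $\omega$, up to reflections $z\mapsto1/\bar z$.

Reflect the corresponding roots of $\omega^{(t)}$. This changes its modulus on the circle only by a constant factor. We obtain nodes that converge to $w$ and have strictly smaller loss. So $w$ is not a local minimizer, while (19) shows that $\omega_\star$ gives a global one. ∎
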